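# A PARETO APPROXIMATE SUBDIFFERENTIAL COMPOSITION RULE WITH FINITELY MANY OPERATORS FOR CONE-CONVEX SET-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composition rule of Echchaabaoui and Laghdir for the weak and proper approximate subdifferentials of $F+H\circ G$ has one linear operator as multiplier and requires $H$ to be regularly subdifferentiable. We let the multiplier be the pointwise convex hull of $k$ affine operators, and keep their convexity, monotonicity and qualification assumptions. For $\mathbb R^m$, $m\ge2$, ordered by a solid closed convex pointed cone, regularity can then be replaced by boundedness from below of the values of $H$ in two cases. If the cone is polyhedral with $N$ facets, the weak and proper rules hold with $k=N$; for the orthant this is optimal. If $H$ is defined on $\mathbb R^n$, the proper rule holds with $k=1+d$, where $d$ is the least dimension admitting a nonsingular bilinear map $\mathbb R^{n+1}\times\mathbb R^{m-1}\to\mathbb R^d$; for the Lorentz cone this is optimal whenever $n\ge1$ and $m\ge3$. Only polyhedral cones admit a number $k$ that is independent of the domain space of $H$.

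**Keywords.** Composition rule; Cone-convex set-valued mappings; Nonsingular bilinear maps; Optimality conditions; Pareto approximate subdifferential.

**2020 Mathematics Subject Classification.** 90C29, 90C46, 49J53, 15A63.

## 1. INTRODUCTION

Subdifferential calculus is the usual route to optimality conditions in convex vector and set-valued optimization. Exact rules for weak and proper Pareto subdifferentials pair the Pareto subdifferential of one mapping with the strong subdifferential of the other. This scheme was developed for single-valued mappings in [7, 8, 9] and for set-valued mappings in [5, 6]. It rests on regular subdifferentiability, a property already studied by Zowe [17]: every subgradient of a scalarization must come from a strong subgradient. The closest result to ours is the theorem of Echchaabaoui and Laghdir [6, Theorem 3.1]. For regular $H$, it expresses the approximate subdifferential of $F+H\circ G$ through those of $F+A\circ G$, where $A$ is a strong approximate subgradient of $H$.

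For a set-valued mapping, regularity is a severe restriction. Suppose that $H$ is convex, is connected at a point, and has values in $\mathbb R^m$ that are bounded below. Then regularity forces the closure of $H(z)$ to have a least element at every interior point of the domain (Remark 4.1). The formula of [6] cannot hold for all $F$ and $G$ without regularity (Proposition 3.1). To treat values that contain a trade-off between objectives, one must therefore change the multipliers. Known alternatives work with half-space-valued minorants [10, 14], conjugate mappings [4] or coderivatives [13].

In this paper, we keep the form of the rule in [6], use finitely many operators, and study how many are needed. Our multipliers are the mappings $z\mapsto\operatorname{conv}\{a_1(z),\dots,a_k(z)\}$ with $a_i$ affine. They are affine analogues of Ioffe's fans generated by sets of operators [12], and $k=1$ gives the rule of [6].

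Let $r\#s$ be the least $d$ for which a nonsingular bilinear map $\mathbb R^r\times\mathbb R^s\to\mathbb R^d$ exists. Let $\mathbb R^m$, $m\geq 2$, be ordered by a solid closed convex pointed cone, and keep the assumptions of [6] other than regularity. When the values of $H$ are bounded below, we prove the following.

- For a polyhedral cone with $N$ facets, the weak and proper rules hold with $k=N$, also on infinite-dimensional domains. For $\mathbb R^m_+$, the number $k=m$ is optimal.
- If $H$ is defined on $\mathbb R^n$, the proper rule holds for every such cone with $k=1+(n+1)\#(m-1)\le n+m$. For the Lorentz cone, this number is optimal for all $n\ge1$ and $m\ge3$.
- Every nonpolyhedral cone requires $k\ge n+1$ for some $H$ defined on $\mathbb R^n$.

The scalar duality step in the proofs is classical. The contributions are Theorems 3.1 and 4.1.

Section 2 fixes the notation and recalls the scalar tools. Section 3 proves the composition rule, and Section 4 proves the lower bounds on $k$. Section 5 derives optimality conditions for constrained problems.

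## 2. PRELIMINARIES

Throughout, $X$ and $Z$ are real Hausdorff locally convex spaces, and $Y$ is a real Hausdorff topological vector space. The closed convex pointed cones $Y_+\ne\{0\}$ and $Z_+$ define orders, both written $\le$. The Euclidean norm is $|\cdot|$. We take $\sigma\in\{w,p\}$ and assume $\operatorname{int}Y_+\neq\emptyset$ when $\sigma=w$. With $Y_+^*$ the positive polar cone, put
$$Y_+^{*w}:=Y_+^*\setminus\{0\},\qquad Y_+^{*p}:=\{\varphi\in Y^*:\ \varphi>0\text{ on }Y_+\setminus\{0\}\}.$$
A subset of $Y$ is *bounded below* if it lies in $y+Y_+$ for some $y$.

A mapping $M:X\rightrightarrows Y$ is *$Y_+$-convex* if $\operatorname{epi}M:=\{(x,y):y\in M(x)+Y_+\}$ is convex. It is *star epi-closed* if $\operatorname{epi}(\varphi\circ M)$ is closed for all $\varphi\in Y_+^*$. It is *connected* at a point if it has a continuous selection near that point. A mapping $H:Z\rightrightarrows Y$ is *nondecreasing* on a set if $H(z')\subseteq H(z)+Y_+$ whenever $z\le z'$ in that set. For $G:X\rightrightarrows Z$, we write $(H\circ G)(x):=\bigcup_{z\in G(x)}H(z)$.

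**Definition 2.1.** Let $(\bar x,\bar y)\in\operatorname{gr}M$, $\varepsilon\in Y$ and $B\in L(X,Y)$, and put
$$S:=\{y-\bar y-B(x-\bar x)+\varepsilon:\ (x,y)\in\operatorname{gr}M\}.\tag{2.1}$$
We write $B\in\partial^s_\varepsilon M(\bar x,\bar y)$ if $S\subseteq Y_+$. We write $B\in\partial^\sigma_\varepsilon M(\bar x,\bar y)$ if $S\cap-\operatorname{int}\hat Y_+=\emptyset$, where

- $\hat Y_+=Y_+$ for $\sigma=w$;
- $\hat Y_+\ne Y$ is some convex cone with $Y_+\setminus\{0\}\subseteq\operatorname{int}\hat Y_+$ for $\sigma=p$.

These are the notions of [5, 6]; for $\sigma=p$, replace $\hat Y_+$ by $\{0\}\cup\operatorname{int}\hat Y_+$ to obtain the wording used there. We apply them also to nonconvex $M$. For $Y=\mathbb R$ we write $\partial_\eta$.

**Lemma 2.1** (see [5])**.** *If some $\varphi\in Y_+^{*\sigma}$ is nonnegative on $S$, then $B\in\partial^\sigma_\varepsilon M(\bar x,\bar y)$. The converse holds if $M$ is $Y_+$-convex.*

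*Proof.* The first assertion is clear for $\sigma=w$. For $\sigma=p$, take $\hat Y_+=\{\varphi\ge0\}$. Conversely, the convex set $S+Y_+$ misses $-\operatorname{int}\hat Y_+$. Separation gives $\varphi$ that is nonnegative on $S$ and positive on $\operatorname{int}\hat Y_+$. □

Let $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $H:Z\rightrightarrows Y$. We call $(F,G,H)$ *admissible* if $F$ and $H$ are $Y_+$-convex, $G$ is $Z_+$-convex, $H$ is nondecreasing on $G(X)+Z_+$, and one of the two qualification conditions of [6] holds:

**(MR)** $H$ is connected at some point of $G(\operatorname{dom}F)$.

**(AB)** $X$ and $Z$ are Banach spaces, $F$ and $H$ are star epi-closed, $\operatorname{epi}G$ is closed, and $W:=\mathbb R_+[G(\operatorname{dom}F)-\operatorname{dom}H]$ is a closed subspace of $Z$.

For such a triple, $F+H\circ G$ is $Y_+$-convex. From now on, $\bar y_1\in F(\bar x)$, $\bar z\in G(\bar x)$ and $\bar y_2\in H(\bar z)$.

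We use Fenchel's duality theorem in the following form; see [1] and [16, Section 2.8]. If $f$ and $g$ are proper convex functions with $f+g\ge0$, then there is a continuous affine $\ell$ with $-f\le\ell\le g$ in each of these cases:

- $g$ is finite and continuous at a point of $\operatorname{dom}f$;
- $f$ and $g$ are lower semicontinuous on a Banach space, and $\mathbb R_+[\operatorname{dom}f-\operatorname{dom}g]$ is a closed subspace.

**Lemma 2.2.** *Let $(F,G,H)$ be admissible and $B\in\partial^\sigma_\varepsilon(F+H\circ G)(\bar x,\bar y_1+\bar y_2)$. Then there are $\varphi\in Y_+^{*\sigma}$, $\eta\in[0,\varphi(\varepsilon)]$ and $z^*\in\partial_\eta(\varphi\circ H)(\bar z,\varphi(\bar y_2))$ such that*
$$\varphi\big(y_1-\bar y_1-B(x-\bar x)+\varepsilon\big)+z^*(z-\bar z)-\eta\ge0\tag{2.2}$$
*for all $x\in X$, $y_1\in F(x)$ and $z\in G(x)$.*

*Proof.* Take $\varphi$ from Lemma 2.1. Let $E=\operatorname{epi}G$ under (MR), and $E=\operatorname{epi}G\cap(X\times(\bar z+W))$ under (AB). In the latter case, both $G(\operatorname{dom}F)$ and $\operatorname{dom}H$ lie in $\bar z+W$. Define convex functions on $X\times Z$ by
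$$f(x,z):=\inf\varphi\big(F(x)-\bar y_1-B(x-\bar x)+\varepsilon\big)\ \text{ on }E,\qquad g(x,z):=\inf\varphi\big(H(z)-\bar y_2\big),$$
with $f=+\infty$ off $E$. By the choice of $\varphi$ and the monotonicity of $H$, both functions are finite on $\operatorname{dom}f\cap\operatorname{dom}g$, and $f+g\ge0$ there.

Under (MR), $g$ is bounded above near a point of this intersection. Hence $g$ is proper and is continuous at that point. The function $f$ is proper as well, since a value $-\infty$ would propagate along a segment into $\operatorname{int}\operatorname{dom}g$.

Under (AB), both functions are lower semicontinuous and finite at $(\bar x,\bar z)$, hence proper. Moreover, $\mathbb R_+[\operatorname{dom}f-\operatorname{dom}g]=X\times W$.

In either case, $-f\le\ell\le g$ for a continuous affine $\ell$. Since $g$ does not depend on $x$, we have $\ell(x,z)=z^*(z-\bar z)-\eta$ for some $z^*$ and $\eta$. Evaluation at $(\bar x,\bar z)$ gives $0\le\eta\le\varphi(\varepsilon)$. The two inequalities for $\ell$ are the remaining assertions. □

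A bilinear map $\mu:\mathbb R^r\times\mathbb R^s\to\mathbb R^d$ is *nonsingular* if $\mu(p,\xi)=0$ implies $p=0$ or $\xi=0$. The least possible $d$ is denoted by $r\#s$; see [15, Chapter 12]. Multiplication of polynomials shows that
$$r\#s\le r+s-1.\tag{2.3}$$

## 3. COMPOSITION

**Definition 3.1.** For $k\ge1$, let $\partial^{s,k}_\varepsilon H(\bar z,\bar y_2)$ be the set of mappings
$$\mathcal A(z)=\operatorname{conv}\{a_1(z),\dots,a_k(z)\},\qquad a_i:Z\to Y\text{ continuous and affine},$$
such that
$$0\in\mathcal A(\bar z)\qquad\text{and}\qquad H(z)-\bar y_2+\varepsilon\subseteq\mathcal A(z)+Y_+\quad\text{for all }z\in Z.$$

This set involves only $H$ and the order, and it increases with $k$. For $k=1$, its elements are the mappings $A(\cdot-\bar z)$ with $A\in\partial^s_\varepsilon H(\bar z,\bar y_2)$.

Put $Y_+^0:=\{0\}$, and $Y_+^\varepsilon:=Y_+$ for $\varepsilon\neq0$. We say that the rule $(\mathrm R_k)$ holds if, for every $\varepsilon\in Y$,
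$$\partial^\sigma_\varepsilon(F+H\circ G)(\bar x,\bar y_1+\bar y_2)=\bigcup_{\substack{\varepsilon_2\in Y_+^\varepsilon\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\ \bigcup_{\mathcal A\in\partial^{s,k}_{\varepsilon_2}H(\bar z,\bar y_2)}\partial^\sigma_{\varepsilon_1}(F+\mathcal A\circ G)(\bar x,\bar y_1).\tag{$\mathrm R_k$}$$
The rule $(\mathrm R_1)$ is the formula of [6, Theorem 3.1], where we read the index set printed as $\varepsilon Y_+$ as $Y_+^\varepsilon$. The restriction on $\varepsilon_1$ made there only discards empty terms.

**Definition 3.2.** The mapping $H$ is *$(k,\sigma)$-regular* at $(\bar z,\bar y_2)$ if, for all $\varphi\in Y_+^{*\sigma}$, $\eta\ge0$ and $z^*\in\partial_\eta(\varphi\circ H)(\bar z,\varphi(\bar y_2))$, there are $\varepsilon_2\in\eta Y_+$ and $\mathcal A\in\partial^{s,k}_{\varepsilon_2}H(\bar z,\bar y_2)$ with
$$\varphi(\varepsilon_2)=\eta\qquad\text{and}\qquad\varphi(\mathcal A(z))=\{z^*(z-\bar z)\}\quad\text{for all }z\in Z.$$

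For $k=1$, this is the regularity assumption of [6]. Part (ii) below therefore contains [6, Theorem 3.1].

**Proposition 3.1.**

(i) *The inclusion $\supseteq$ in $(\mathrm R_k)$ always holds, even if $\varepsilon_2$ ranges over all of $Y_+$.*

(ii) *If $(F,G,H)$ is admissible and $H$ is $(k,\sigma)$-regular at $(\bar z,\bar y_2)$, then $(\mathrm R_k)$ holds.*

(iii) *Let $H$ be $Y_+$-convex, nondecreasing on $Z$ and connected at some point, and fix $(\bar z,\bar y_2)\in\operatorname{gr}H$. If $(\mathrm R_k)$ holds for all admissible triples $(F,G,H)$ with $X=Z$ and $G$ the identity, then $H$ is $(k,\sigma)$-regular at $(\bar z,\bar y_2)$.*

*Proof.* For a given $B$, let $S$ and $S_1$ be the sets (2.1) associated with $(F+H\circ G,\varepsilon)$ and $(F+\mathcal A\circ G,\varepsilon_1)$, respectively.

(i) Definition 3.1 gives $S\subseteq S_1+Y_+$. Hence $S$ misses $-\operatorname{int}\hat Y_+$ whenever $S_1$ does.

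(ii) Let $B$ belong to the left-hand side. Take $\varphi,\eta,z^*$ from Lemma 2.2, and then $\varepsilon_2,\mathcal A$ from Definition 3.2. If $\varepsilon=0$, then $\eta=0$ and so $\varepsilon_2=0$. Inequality (2.2) says that $\varphi\ge0$ on $S_1$, and Lemma 2.1 applies.

(iii) Let $\varphi,\eta,z^*$ be as in Definition 3.2. Choose $e\in Y_+$ with $\varphi(e)=1$, taking $e\in\operatorname{int}Y_+$ if $\sigma=w$. Put
$$F(x):=\{y:\ \varphi(y)=-z^*(x-\bar z)\},\qquad\bar x=\bar z,\qquad\bar y_1=0,\qquad\varepsilon=\eta e.$$
The triple is admissible under (MR), and $B=0$ belongs to the left-hand side of $(\mathrm R_k)$ by Lemma 2.1. Take $\varepsilon_1,\varepsilon_2$ and $\mathcal A=\operatorname{conv}\{a_i\}$ from the right-hand side.

The set $S_1$ is invariant under translation by $\ker\varphi$ and contains no negative multiple of $e$. Thus $\varphi\ge0$ on $S_1$. Each affine function $\varphi(a_i(z))-z^*(z-\bar z)+\varphi(\varepsilon_1)$ is therefore a constant $c_i\ge0$.

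Write $0=\sum\lambda_ia_i(\bar z)$ as a convex combination. Then $c:=\sum\lambda_ic_i=\varphi(\varepsilon_1)$. Set
$$a_i':=a_i+(c-c_i)e,\qquad\varepsilon_2':=\varepsilon_2+ce\in Y_+.$$
We have $\sum\lambda_ia_i'(\bar z)=0$ and $a_i'-\varepsilon_2'\le a_i-\varepsilon_2$, so $\operatorname{conv}\{a_i'\}\in\partial^{s,k}_{\varepsilon_2'}H(\bar z,\bar y_2)$. Also $\varphi\circ a_i'=z^*(\cdot-\bar z)$ and $\varphi(\varepsilon_2')=\eta$. Finally, if $\eta=0$, then $\varepsilon_1=\varepsilon_2=0$ and hence $\varepsilon_2'=0$. □

The next lemma supplies the operators. It is a quantitative form of the known duality between transitive spaces of matrices and nonsingular bilinear maps; compare [2].

**Lemma 3.1.** *Let $r,s\ge1$, $C>0$ and $k=1+r\#s$. There are linear maps $L_1,\dots,L_k:\mathbb R^r\to\mathbb R^s$ such that*
$$\{w\in\mathbb R^s:\ |w|\le C|p|\}\subseteq\operatorname{conv}\{L_1p,\dots,L_kp\}\quad\text{for all }p\in\mathbb R^r.$$

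*Proof.* Let $\mu:\mathbb R^r\times\mathbb R^s\to\mathbb R^{k-1}$ be nonsingular. By compactness, $|\mu(p,\xi)|\ge\gamma|p||\xi|$ for some $\gamma>0$. For $c\in\mathbb R^{k-1}$, define $L(c)$ by $\langle\xi,L(c)p\rangle=\langle c,\mu(p,\xi)\rangle$.

The compact convex set $\{L(c)p:|c|\le C/\gamma\}$ has support function $(C/\gamma)|\mu(p,\xi)|\ge C|p||\xi|$. It therefore contains the ball of radius $C|p|$. Take $L_i=L(c_i)$, where $c_1,\dots,c_k$ are the vertices of a simplex containing $\{|c|\le C/\gamma\}$. □

**Lemma 3.2.** *Let $e\in\operatorname{int}Y_+$, and let $H:\mathbb R^n\rightrightarrows Y$ be $Y_+$-convex, with nonempty domain and values bounded below. Then there is $C>0$ such that $y\ge-C(1+|z|)e$ for all $(z,y)\in\operatorname{gr}H$.*

*Proof.* Choose a simplex $\Sigma\subseteq\operatorname{dom}H$ with the same affine hull as $\operatorname{dom}H$. Let $z_0$ be its barycenter, and let $\Sigma$ contain the closed relative ball of radius $\rho>0$ about $z_0$. For large $c>0$, we have $H(z_0)\subseteq-ce+Y_+$, and $(z',ce)\in\operatorname{epi}H$ at every vertex $z'$ of $\Sigma$. By convexity, the latter holds for all $z'\in\Sigma$.

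Let $(z,y)\in\operatorname{gr}H$ and $t=|z-z_0|/\rho$. Then $z_0=(z+tz')/(1+t)$ for some $z'\in\Sigma$. Convexity gives $(y+tce)/(1+t)\ge-ce$, that is, $y\ge-(1+2t)ce$. □

We now state the main result.

**Theorem 3.1.** *Let $Y=\mathbb R^m$ with $m\ge2$ and $\operatorname{int}Y_+\ne\emptyset$. Let $(F,G,H)$ be admissible, and let each value of $H$ be bounded below. Then $(\mathrm R_k)$ holds in each of the following cases.*

(i) *$Y_+$ is polyhedral with $N$ facets, $\sigma\in\{w,p\}$, and $k\ge1+(N-m+1)\#(m-1)$. In particular, $k=N$ suffices.*

(ii) *$Z=\mathbb R^n$, $\sigma=p$, and $k\ge1+(n+1)\#(m-1)$. In particular, $k=n+m$ suffices.*

(iii) *$Z=\mathbb R^n$, $\sigma=w$, $k$ is as in (ii), and $|y|/(1+|z|)$ is bounded on $\operatorname{gr}H$.*

*Proof.* The particular values of $k$ follow from (2.3). By Proposition 3.1(ii), it suffices to prove $(k,\sigma)$-regularity. This property is invariant under translations, so we assume $(\bar z,\bar y_2)=(0,0)$.

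Fix $\varphi,\eta,z^*$ as in Definition 3.2, and fix $e\in\operatorname{int}Y_+$ with $\varphi(e)=1$. Put $\ell:=z^*-\eta$, so that $\ell(z)\le\varphi(y)$ on $\operatorname{gr}H$. Let $r=N-m+1$ in case (i), and $r=n+1$ otherwise.

We shall find $C>0$ and continuous affine maps $b:Z\to Y$ and $u:Z\to\mathbb R^r$, with $\varphi\circ b=\ell$ and $u(0)\ne0$, such that
$$\forall(z,y)\in\operatorname{gr}H\quad\exists w\in\ker\varphi:\qquad|w|\le C|u(z)|,\quad b(z)+w\le y.\tag{3.1}$$

*Step 1: (3.1) suffices.* The vector $b(0)+\eta e$ lies in $\ker\varphi$. Enlarge $C$ so that $|b(0)+\eta e|\le C|u(0)|$. Identify $\ker\varphi$ isometrically with $\mathbb R^{m-1}$, take the maps $L_i$ of Lemma 3.1, and put
$$a_i(z):=b(z)+\eta e+L_iu(z),\qquad\mathcal A(z):=\operatorname{conv}\{a_i(z)\}.$$
Then $0\in\mathcal A(0)$ and $\varphi\circ a_i=z^*$. By (3.1), $H(z)+\eta e\subseteq\mathcal A(z)+Y_+$ for all $z$. Thus Definition 3.2 is satisfied with $\varepsilon_2=\eta e$.

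*Step 2: a reduction.* In cases (i) and (ii), we show that (3.1) follows from
$$y\ge b(z)-|u(z)|e\quad\text{for all }(z,y)\in\operatorname{gr}H.\tag{3.2}$$
There is $C_0$ such that every $q\in Y_+$ admits $q'$ with
$$0\le q'\le q,\qquad\varphi(q')=\varphi(q),\qquad|q'|\le C_0\varphi(q).$$
Indeed, if $\varphi$ is strictly positive, take $q'=q$. If $Y_+$ is polyhedral, write $q$ as a nonnegative combination of a fixed finite set of generators, and delete the terms annihilated by $\varphi$.

Given $(z,y)\in\operatorname{gr}H$, let $t=|u(z)|$ and $q=y-b(z)+te$. Then $q\in Y_+$ by (3.2), and $\varphi(q)\ge t$. Choose $\theta\in[0,1]$ with $\theta\varphi(q)=t$, and put $w=\theta q'-te$. Then
$$\varphi(w)=0,\qquad|w|\le(C_0+|e|)t,\qquad b(z)+w\le b(z)+q-te=y.$$

*Step 3: case (i).* Write $Y_+=\{y:v_j(y)\ge0,\ 1\le j\le N\}$ with $v_j(e)=1$. The $v_j$ span $Y^*$ because $Y_+$ is pointed. After renumbering, $\varphi,v_1,\dots,v_{m-1}$ is a basis of $Y^*$.

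Each function $z\mapsto\inf v_j(H(z))$ is convex and proper. It is finite and continuous at some point under (MR), and lower semicontinuous under (AB). Hence it has a continuous affine minorant $b_j$. Define $b$ and $u$ by
$$\varphi\circ b=\ell,\qquad v_j\circ b=b_j\quad(j<m),\qquad u:=(b_j-v_j\circ b)_{m\le j\le N}.$$
Lowering $b_N$ by a constant does not change $b$, so we may arrange that $u(0)\neq0$. For $(z,y)\in\operatorname{gr}H$ and every $j$, we have $v_j(y-b(z))\ge-|u(z)|$. This is (3.2).

*Step 4: cases (ii) and (iii).* Take $b(z)=\ell(z)e$ and $u(z)=C_1(z,1)$ with $C_1>0$. In case (ii), Lemma 3.2 gives (3.2) when $C_1$ is large. In case (iii), the vector $w=y-\varphi(y)e$ satisfies (3.1), by the growth assumption and the inequality $\ell(z)\le\varphi(y)$. □

**Corollary 3.1.** *Let $Y=\mathbb R^m$, $m\geq2$, and $Y_+=\mathbb R^m_+$. If $(F,G,H)$ is admissible and the values of $H$ are bounded below, then $(\mathrm R_m)$ holds for both $\sigma=w$ and $\sigma=p$.*

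**Remark 3.1.** Boundedness from below is necessary in Theorem 3.1 unless the subdifferentials on the left of $(\mathrm R_k)$ are all empty. Indeed, any multiplier $\mathcal A$ has compact values, and these are bounded below because $Y_+$ is solid.

The growth assumption in (iii) cannot be omitted either. Order the symmetric $2\times2$ matrices by the positive semidefinite cone, and let $H$ have the constant value $\{y\in Y_+:y_{22}=1\}$. Take $\varphi(y)=y_{22}$, $z^*=0$ and $\eta=0$. If $a\le y-\bar y_2$ with $y\in H(z)$ and $a_{22}=0$, then $a_{12}=(y-\bar y_2)_{12}$. This entry takes all real values, so no compact set $\mathcal A(z)$ satisfies Definition 3.2. By Proposition 3.1(iii), the weak rule fails for every $k$, for suitable $F$.

## 4. SHARPNESS

Say that $(\mathrm R_k)$ *fails in dimension $n$* if it is false at some point for an admissible triple with $X=Z=\mathbb R^n$ in which the values of $H$ are bounded below.

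We take $Z_+=\{0\}$, so that monotonicity is automatic. By Proposition 3.1(iii), it is enough to construct a $Y_+$-convex $H$ that has a continuous selection, has values bounded below, and is not $(k,p)$-regular. Such an $H$ is not $(k,w)$-regular either, so both values of $\sigma$ are covered.

Suppose that $H$ is $(k,p)$-regular at some point of its graph. Let $\varphi\in Y_+^{*p}$, and let $\ell$ be a continuous affine minorant of $z\mapsto\inf\varphi(H(z))$. Translating the multiplier of Definition 3.2 by $\bar y_2-\varepsilon_2$ gives affine maps $a_1,\dots,a_k$ with
$$\varphi\circ a_i=\ell,\qquad H(z)\subseteq\operatorname{conv}\{a_1(z),\dots,a_k(z)\}+Y_+\quad\text{for all }z.\tag{4.1}$$

**Remark 4.1.** Let $Y=\mathbb R^m$. Suppose that $H$ is $Y_+$-convex, connected at some point, and $(1,p)$-regular at a point of its graph, with values bounded below. For $z\in\operatorname{int}\operatorname{dom}H$, we can choose $\ell$ with $\ell(z)=\inf\varphi(H(z))$. By (4.1) and the strict positivity of $\varphi$, every minimizing sequence for $\varphi$ in $H(z)$ converges to $a_1(z)$. Thus $a_1(z)$ is the least element of $\overline{H(z)}$.

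For the next lemma, let $Y=\mathbb R^m$ with $m\ge2$, and let $e\in\operatorname{int}Y_+$. Put $\Theta:=\{v\in Y_+^*:v(e)=1\}$, and let $\Gamma$ be the relative boundary of this compact convex set. Fix $\varphi\in\Theta\setminus\Gamma$; then $\varphi\in Y_+^{*p}$. For a continuous $\beta:\Gamma\to\mathbb R^n$, define
$$H_\beta(z):=\{y:\ \varphi(y)\ge1,\ \ v(y)\ge\langle\beta(v),z\rangle\text{ for all }v\in\Gamma\}.$$

**Lemma 4.1.** *The mapping $H_\beta$ has a closed convex graph, a continuous selection, and values bounded below. If it is $(k,p)$-regular at some point, then there are affine maps $a_1,\dots,a_k$ with $\varphi\circ a_i=1$ and*
$$\min_iv(a_i(z))\le\langle\beta(v),z\rangle\tag{4.2}$$
*for every $z\in\mathbb R^n$ and every exposed point $v$ of $\Theta$.*

*Proof.* The graph is an intersection of closed half-spaces. With $c=\max|\beta|$, the vector $(1+c|z|)e$ belongs to $H_\beta(z)$. Since $\Theta=\operatorname{conv}\Gamma$, the vector $-c|z|e$ is a lower bound of $H_\beta(z)$.

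Let $v$ be exposed. There is $y_v\in Y$ with $v(y_v)=0$ and $v'(y_v)>0$ for all $v'\in\Theta\setminus\{v\}$. For $\delta>0$, consider
$$y=(\langle\beta(v),z\rangle+\delta)e+ty_v,\qquad t\ge0.$$
By continuity of $\beta$, the constraints indexed by a neighborhood of $v$ in $\Gamma$ hold for every $t\geq0$. By compactness, all remaining constraints hold for large $t$. Hence $\inf v(H_\beta(z))=\langle\beta(v),z\rangle$. Now apply $v$ to (4.1), with $\ell\equiv1$. □

For the Lorentz cone we need a very irregular $\beta$. We obtain it by adapting the Banach–Mazurkiewicz category argument for nowhere differentiable functions.

**Lemma 4.2.** *Let $\mathbb S$ be the unit sphere of $\mathbb R^s$, where $s\ge2$, and let $n\geq1$. There is an odd continuous map $\beta:\mathbb S\to\mathbb R^n$ such that*
$$\sup_{\xi\neq\xi_0}\frac{|\langle\beta(\xi)-\beta(\xi_0),z\rangle|}{|\xi-\xi_0|}=\infty\qquad\text{for all }\xi_0\in\mathbb S\text{ and }z\ne0.$$

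*Proof.* Work in the Banach space of odd continuous maps $\mathbb S\to\mathbb R^n$. For $j\in\mathbb N$, let $\mathcal F_j$ consist of the maps for which the displayed supremum is at most $j$ for some $\xi_0\in\mathbb S$ and some unit vector $z$. Compactness of the two spheres shows that $\mathcal F_j$ is closed. By Baire's theorem, it suffices to show that $\mathcal F_j$ has empty interior.

Odd Lipschitz maps are dense. Let $\beta_0$ be one, with Lipschitz constant $L$, and let $\delta,\rho>0$. Since $\mathbb S$ has no isolated points, it contains pairwise disjoint finite $\rho$-nets $D_0,\dots,D_n$ with $D_i=-D_i$.

Define an odd map $\gamma$ on their union, equal to $0$ on $D_0$ and to plus or minus the $i$th coordinate vector on $D_i$. Extend it continuously to $\mathbb S$ with values in $[-1,1]^n$, and replace the extension by its odd part. The prescribed values are unchanged.

Suppose that $\beta_0+\delta\gamma\in\mathcal F_j$, with witnesses $\xi_0$ and $z$. Choose $i$ with $|z_i|\ge n^{-1/2}$. Comparing the values at points of $D_0$ and $D_i$ within distance $\rho$ of $\xi_0$ gives
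$$\delta n^{-1/2}\le2(j+L)\rho.$$
This is false for small $\rho$. Since $\sup|\delta\gamma|\le\delta\sqrt n$ and $\delta$ is arbitrary, $\beta_0$ is not an interior point of $\mathcal F_j$. □

**Theorem 4.1.** *Let $n\ge1$ and $\sigma\in\{w,p\}$. The rule $(\mathrm R_k)$ fails in dimension $n$ in each of the following cases.*

(i) *$Y_+^{*p}\ne\emptyset$, and $Y_+$ contains $k+1$ linearly independent vectors.*

(ii) *$Y=\mathbb R\times\mathbb R^{m-1}$ with $m\ge3$, $Y_+=\{(t,w):t\ge|w|\}$, and $k\le(n+1)\#(m-1)$.*

(iii) *$Y=\mathbb R^m$, $Y_+$ is solid and not polyhedral, and $k\le n$.*

*Proof.* (i) Take $\varphi\in Y_+^{*p}$, and scale the $k+1$ vectors so that $\varphi=1$ on them. Let $H$ be constant, with their convex hull as its value. This value is a simplex of dimension $k$, bounded below by $0$. If (4.1) held with $\ell\equiv1$, strict positivity would give $H(z)\subseteq\operatorname{conv}\{a_1(z),\dots,a_k(z)\}$. The latter set has dimension at most $k-1$, a contradiction.

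(ii) Take $e=(1,0)$ and $\varphi(t,w)=t$. Then $\Gamma$ consists of the functionals $(t,w)\mapsto t+\langle\xi,w\rangle$ with $\xi\in\mathbb S\subset\mathbb R^{m-1}$, and each of them is exposed. Identify $\Gamma$ with $\mathbb S$, and take $\beta$ from Lemma 4.2.

Suppose that $H_\beta$ is $(k,p)$-regular at some point. Write the maps of Lemma 4.1 as $a_i(z)=(1,\alpha_i(z,1))$, with $\alpha_i:\mathbb R^{n+1}\to\mathbb R^{m-1}$ linear. For $\tau>0$, apply (4.2) at $z/\tau$ to both $\xi$ and $-\xi$. Since $\beta$ is odd,
$$\min_i\langle\xi,\alpha_i(z,\tau)\rangle+\tau\ \le\ \langle\beta(\xi),z\rangle\ \le\ \max_i\langle\xi,\alpha_i(z,\tau)\rangle-\tau.\tag{4.3}$$
By continuity, this also holds for $\tau=0$.

Consider the bilinear map $\mu:\mathbb R^{n+1}\times\mathbb R^{m-1}\to\mathbb R^{k-1}$ given by
$$\mu(p,\xi):=\big(\langle\xi,\alpha_i(p)-\alpha_k(p)\rangle\big)_{i<k}.$$
It is singular, because $k-1<(n+1)\#(m-1)$. Thus $\mu((z,\tau),\xi_0)=0$ for some $(z,\tau)\ne0$ and $\xi_0\in\mathbb S$. Changing the sign of $(z,\tau)$, we may assume $\tau\ge0$.

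At $\xi=\xi_0$, the minimum and the maximum in (4.3) coincide. This forces $\tau=0$, so $z\neq0$. Now (4.3) places $\langle\beta(\cdot),z\rangle$ between two Lipschitz functions that agree at $\xi_0$. This contradicts Lemma 4.2.

(iii) It is enough to treat $k=n$. The set $\Theta$ is not a polytope. By Straszewicz's theorem it is the closed convex hull of its exposed points, so it has infinitely many of them. Choose distinct exposed points $v_1,\dots,v_J$ with $J>mn^2$.

For linear maps $A_1,\dots,A_n:\mathbb R^n\to\mathbb R^m$ and real numbers $\lambda_{ji}$ with $\sum_{i=1}^n\lambda_{ji}=1$, form
$$\Big(\sum_{i=1}^n\lambda_{ji}A_i^{\top}v_j\Big)_{1\le j\le J}\in(\mathbb R^n)^J.$$
This is a polynomial map in $mn^2+J(n-1)<Jn$ free variables, so its image has measure zero. Choose $(\beta_1,\dots,\beta_J)$ outside the image, and a continuous $\beta:\Gamma\to\mathbb R^n$ with $\beta(v_j)=\beta_j$.

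Suppose that $H_\beta$ is $(n,p)$-regular at some point, and let $A_i$ be the linear parts of the maps in Lemma 4.1. Replace $z$ by $tz$ in (4.2), divide by $t$, and let $t\to\infty$. We obtain
$$\min_i\langle A_i^\top v_j,z\rangle\le\langle\beta_j,z\rangle\quad\text{for all }z.$$
By separation, $\beta_j\in\operatorname{conv}\{A_1^\top v_j,\dots,A_n^\top v_j\}$ for every $j$. This contradicts the choice of $(\beta_j)$. □

**Corollary 4.1.** *Consider all admissible triples in which the values of $H$ are bounded below.*

(i) *For $Y_+=\mathbb R^m_+$, $m\ge2$, and either $\sigma$, the least $k$ for which $(\mathrm R_k)$ always holds is $m$.*

(ii) *For the Lorentz cone in $\mathbb R^m$, $m\ge3$, with $\sigma=p$ and $Z=\mathbb R^n$, $n\ge1$, the least such $k$ is $1+(n+1)\#(m-1)$.*

(iii) *For a solid cone in $\mathbb R^m$, $m\geq2$, and either $\sigma$, one finite $k$ works for all spaces $X$ and $Z$ if and only if the cone is polyhedral.*

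*Proof.* Combine Theorems 3.1 and 4.1. □

**Remark 4.2.** Classical results make the number in Corollary 4.1(ii) explicit in many cases. By the Stiefel–Hopf theorem [11], equality holds in (2.3) when $\binom{r+s-2}{r-1}$ is odd. The optimal number is therefore $n+m$ whenever $\binom{n+m-2}{n}$ is odd. By the theorem of Bott, Milnor and Kervaire (see [3]), $r\#r=r$ exactly for $r\in\{1,2,4,8\}$. Hence, when $n=m-2$, the optimal number equals $m$ exactly for $m\in\{3,5,9\}$.

## 5. APPLICATIONS TO CONSTRAINED SET-VALUED PROBLEMS

Let $V$ be a Hausdorff locally convex space, ordered by a solid closed convex pointed cone $V_+$. Let $Q:X\rightrightarrows V$ be $V_+$-convex, and let $\Omega\subseteq X$ be convex. Consider the problem
$$(\mathrm P)\qquad\text{minimize }(F+H\circ G)(x)\quad\text{subject to }x\in\Omega,\ \ Q(x)\cap-V_+\neq\emptyset.$$
Let $F_\Omega$ be the restriction of $F$ to $\Omega$. Let $I(q)=\{0_Y\}$ for $q\in-V_+$, and $I(q)=\emptyset$ otherwise. A feasible pair $(\bar x,\bar y_1+\bar y_2)$ is *$\varepsilon$-$\sigma$-efficient* if
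$$0\in\partial^\sigma_\varepsilon(F_\Omega+H\circ G+I\circ Q)(\bar x,\bar y_1+\bar y_2).$$

**Theorem 5.1.** *Let $Y$, $(F,G,H)$, $\sigma$ and $k$ satisfy the assumptions of one of the cases of Theorem 3.1. Suppose that, for some $x_0\in\Omega\cap\operatorname{dom}F$, the set $Q(x_0)$ meets $-\operatorname{int}V_+$ and $H$ is connected at a point of $G(x_0)$. Let $\bar x\in\Omega$ and $\bar q\in Q(\bar x)\cap-V_+$.*

*Then $(\bar x,\bar y_1+\bar y_2)$ is $\varepsilon$-$\sigma$-efficient for $(\mathrm P)$ if and only if there are $\varepsilon_2,\varepsilon_3\in Y_+$, $\mathcal A\in\partial^{s,k}_{\varepsilon_2}H(\bar z,\bar y_2)$ and $\Lambda\in L(V,Y)$ such that $\Lambda(V_+)\subseteq Y_+$, $-\varepsilon_3\le\Lambda\bar q$, and*
$$0\in\partial^\sigma_{\varepsilon-\varepsilon_2-\varepsilon_3}(F_\Omega+\Lambda\circ Q+\mathcal A\circ G)(\bar x,\bar y_1+\Lambda\bar q).$$

*Proof.* The mapping $I$ is $Y_+$-convex, nondecreasing, and connected on $-\operatorname{int}V_+$. It is $(1,\sigma)$-regular: multiply a scalar subgradient and its error by a vector $e\in Y_+$ with $\varphi(e)=1$. Its strong $\varepsilon_3$-subgradients at $(\bar q,0)$ are exactly the positive operators $\Lambda$ with $-\varepsilon_3\le\Lambda\bar q$.

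If the pair is $\varepsilon$-$\sigma$-efficient, apply Proposition 3.1(ii) with $k=1$ to $(F_\Omega+H\circ G,Q,I)$. This gives $\Lambda$ and $\varepsilon_3$. Since $\Lambda$ is positive, the triple $(F_\Omega+\Lambda\circ Q,G,H)$ is admissible under (MR). Theorem 3.1 then gives $\mathcal A$ and $\varepsilon_2$. The converse follows from two applications of Proposition 3.1(i). □

**Example 5.1.** Let $X=Z=\mathbb R$, $Z_+=\mathbb R_+$ and $Y_+=\mathbb R^m_+$, with $m\ge2$. Put
$$F(x)=\{-\tfrac xm(1,\dots,1)\},\qquad G(x)=\{x\},\qquad H(z)=\Big\{y\in\mathbb R^m_+:\ \sum_iy_i\ge z\Big\}.$$
Here $H$ describes the ways of sharing a cost $z$ among $m$ objectives. The triple is admissible. The coordinate sum is nonnegative on every value of $F+H\circ G$, so $(0,0)$ is properly efficient.

Each coordinate has infimum $0$ on every $H(z)$. Hence the only strong approximate subgradient of $H$ at $(0,0)$ is $A=0$. Since $0\notin\partial^w_{\varepsilon_1}F(0,0)$ for every $\varepsilon_1$, no multiplier in $(\mathrm R_1)$ certifies even the approximate weak efficiency of $(0,0)$.

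In contrast, let $e_1,\dots,e_m$ be the coordinate vectors and $\mathcal A(z)=\operatorname{conv}\{ze_1,\dots,ze_m\}$. Then $\mathcal A\in\partial^{s,m}_0H(0,0)$, and the coordinate sum vanishes on every value of $F+\mathcal A\circ G$. Thus $0\in\partial^p_0(F+\mathcal A\circ G)(0,0)$, which is the certificate provided by Corollary 3.1.
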